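# Inner Convex Approximation without Constraint Qualifications: Convergence of the Iterates and Second-Order Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NOVA algorithm of Scutari, Facchinei, Lampariello and Song minimizes a smooth function under smooth nonconvex constraints through strongly convex inner approximations. Its convergence theorem gives stationary limit points when the Mangasarian–Fromovitz condition holds on the feasible set. We add to the subproblems a slowly vanishing linear term and a slowly vanishing margin in the constraints. For semialgebraic or analytic data, a compact feasible set, and almost every choice of these two terms, we prove that the whole sequence converges and that its KKT residuals tend to zero, with *no constraint qualification*. For almost every starting point and scaling of the step-sizes, the iterates also eventually satisfy a *second-order* condition, and their limit is a limit of strict local minimizers of the perturbed problems. The method stays feasible, needs no Hessians or injected noise, and keeps the distributed structure of NOVA.

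## I. Introduction

Many design problems in communications and networking take the form

$$
\min_x\ U(x)\quad\text{s.t.}\quad x\in\mathcal X\triangleq\{x\in\mathcal K:\ g_j(x)\le0,\ j=1,\dots,m\},\tag{$\mathcal P$}
$$

where $\mathcal K$ is convex and the smooth functions $U,g_j$ are not. It is often essential that every iterate of a solution method lie in $\mathcal X$.

The NOVA algorithm of Scutari et al. [1] meets this requirement for a wide class of convex approximations. Their main result [1, Th. 2] assumes the Mangasarian–Fromovitz constraint qualification (MFCQ) on $\mathcal X$. With suitably small step-sizes bounded away from zero, every limit point is stationary. With diminishing step-sizes, at least one is, and all are under further Lipschitz and compactness assumptions.

Later work offers stronger guarantees of four kinds: 1) convergence of the whole sequence for the moving balls method [2] and related schemes, under the MFCQ [3], [4] or a bounded multiplier property [5]; 2) complexity bounds under the MFCQ [7]; 3) avoidance of strict saddles from almost every starting point, for smooth problems or in the presence of an active manifold [8]–[10]; and 4) asymptotic second-order conditions without constraint qualifications, for methods that use second derivatives [11]. We know of no published result that gives a feasible first-order method both convergence of the iterates and a second-order guarantee without a constraint qualification.

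We prove such a result for NOVA with a vanishing perturbation. Its main features are the following.

i) It contains [1, Th. 2] as the unperturbed case, and removes the extra assumptions made there for diminishing step-sizes.

ii) For tame data, the whole sequence converges and the KKT residuals vanish, even when the multipliers are unbounded.

iii) For almost every starting point, the Hessian of the Lagrangian at the iterates is eventually positive definite on the tangent space of the constraints with positive multipliers. No linear independence, strict complementarity or isolatedness is required at the limit.

The cost is that the perturbation must vanish slowly, which limits the speed of convergence. An example shows that ii) is false without it.

Sec. II gives the assumptions and the main idea. Sec. III states the algorithm and the theorem, and compares them with earlier work. Sec. IV treats the distributed implementation, and Sec. V concludes. The proofs are in the Appendix.

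## II. Technical preliminaries and main idea

The first three assumptions are those of [1]. Gradients of the approximations $\tilde U,\tilde g_j:\mathcal K\times\mathcal X\to\mathbb R$ are taken in the first argument.

**Assumption 1.**

A1) $\mathcal K\subseteq\mathbb R^n$ is nonempty, closed and convex;

A2) $U$ and the $g_j$ are $C^1$ on $\mathcal K$;

A3) $\nabla U$ is $L$-Lipschitz on $\mathcal K$;

A4) $U$ is coercive on $\mathcal K$.

**Assumption 2 (On $\tilde U$).** For all $y\in\mathcal X$:

B1) $\tilde U(\cdot;y)$ is differentiable and strongly convex on $\mathcal K$, with a constant $c>0$ independent of $y$;

B2) $\nabla\tilde U(y;y)=\nabla U(y)$;

B3) $\nabla\tilde U$ is continuous on $\mathcal K\times\mathcal X$.

**Assumption 3 (On the $\tilde g_j$).** For all $y\in\mathcal X$:

C1) $\tilde g_j(\cdot;y)$ is convex on $\mathcal K$;

C2) $\tilde g_j(y;y)=g_j(y)$;

C3) $g_j\le\tilde g_j(\cdot;y)$ on $\mathcal K$;

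C4) $\tilde g_j$ is continuous on $\mathcal K\times\mathcal X$;

C5) $\nabla\tilde g_j(y;y)=\nabla g_j(y)$;

C6) $\nabla\tilde g_j$ is continuous on $\mathcal K\times\mathcal X$.

Fix $a\in\mathbb R^n$ and $b\in\mathbb R^m_{++}$. For $\eta\ge0$, consider

$$
\min_x\ U(x)+\eta a^Tx\quad\text{s.t.}\quad x\in\mathcal X_\eta\triangleq\{x\in\mathcal K:\ g_j(x)+\eta b_j\le0\ \ \forall j\}.\tag{$\mathcal P_\eta$}
$$

Thus $\mathcal P_0=\mathcal P$. Let $\mathcal X_\eta^<$ be the subset of $\mathcal X_\eta$ where all $m$ inequalities are strict. The convex approximation of $\mathcal P_\eta$ at $y\in\mathcal X$ is

$$
\min_{x\in\mathcal K}\ \tilde U(x;y)+\eta a^Tx\quad\text{s.t.}\quad\tilde g_j(x;y)+\eta b_j\le0\ \ \forall j.\tag{1}
$$

When (1) is feasible, we denote its unique solution by $\hat x(y,\eta)$ and put $d(y,\eta)\triangleq\hat x(y,\eta)-y$.

The stronger conclusions use one more assumption.

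**Assumption T (Tame data).**

T1) $\mathcal X$ is compact, and $\emptyset\ne\mathcal X_0^<\subseteq\operatorname{int}\mathcal K$;

T2) $U$ and the $g_j$ are $C^2$ near $\mathcal X$, and $\nabla\tilde U,\tilde g_j,\nabla\tilde g_j$ are $C^1$ on $\mathcal X_0^<\times\mathcal X_0^<$;

T3) the restrictions of $U,g_j$ to $\mathcal X$ and of $\tilde U,\tilde g_j$ to $\mathcal X\times\mathcal X$ are definable in one polynomially bounded o-minimal structure.

The inclusion in T1 holds if the inequalities describing $\mathcal K$ are listed among the $g_j$; a convex $g_j$ can serve as its own approximation. Condition T3 holds for semialgebraic data. It also holds when $\mathcal K$ is semialgebraic, $\mathcal X$ is compact and the functions are real analytic.

We use the following standard facts [13], [14].

F1) Sets and maps described by first-order formulas in definable objects are definable. A definable family of nonempty sets has a definable selection.

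F2) A definable function on $(0,\varepsilon)$ is $C^1$ for small $\eta>0$. It is either zero for all small $\eta$, or asymptotic to $C\eta^\kappa$ as $\eta\downarrow0$, for some $C\ne0$ and $\kappa\in\mathbb R$.

F3) Discrete definable sets, and null definable subsets of $\mathbb R$, are finite. A definable family of finite sets indexed by $\eta$ consists, for small $\eta>0$, of finitely many definable curves with pairwise distinct values.

F4) The critical values of a definable $C^1$ map form a null set.

The main idea is as follows. However degenerate $\mathcal P$ may be, for generic $(a,b)$ the problems $\mathcal P_\eta$ are nondegenerate for all small $\eta>0$. Their stationary points form finitely many curves, and their conditioning deteriorates at most like a power of $\eta$. If $\eta$ decreases slowly enough, one NOVA step per value of $\eta$ suffices to follow one of these curves. A curve of saddles can be followed only from a null set of starting points.

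### A. Regularity conditions

Let $\mathcal L(x,\lambda)\triangleq U(x)+\sum_j\lambda_jg_j(x)$, and let $N_{\mathcal K}$ be the normal cone to $\mathcal K$. For an index set $I$, put

$$T_I(x)\triangleq\{v:\ \nabla g_j(x)^Tv=0\ \ \forall j\in I\}.$$

**Definition 1.** Let $z\in\mathcal X_\eta$ and $I=\{j:g_j(z)+\eta b_j=0\}$. For problem $\mathcal P_\eta$, the point $z$ is:

- *regular* (the MFCQ holds) if $0\in\sum_{j\in I}\mu_j\nabla g_j(z)+N_{\mathcal K}(z)$ and $\mu\ge0$ imply $\mu=0$;
- *stationary* if $0\in\nabla_x\mathcal L(z,\lambda)+\eta a+N_{\mathcal K}(z)$ for some $\lambda\ge0$ that vanishes outside $I$;
- *nondegenerate* if it is stationary, $z\in\operatorname{int}\mathcal K$, the gradients $\nabla g_j(z)$, $j\in I$, are linearly independent, $\lambda_j>0$ for $j\in I$, and the quadratic form $\nabla^2_{xx}\mathcal L(z,\lambda)$ is nonsingular on $T_I(z)$.

A nondegenerate point at which this form is positive definite on $T_I(z)$ is a strict local minimizer. We call the other nondegenerate points *saddles*. We do not assume that any point is regular for $\mathcal P$.

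## III. Algorithmic framework

---

**Algorithm 1: NOVA with a vanishing perturbation.**

**Data:** $a$, $b$, step-sizes $\gamma^\nu\in(0,1]$, a nonincreasing sequence $\eta_\nu\to0$, and $x^0\in\mathcal X_{\eta_0}$. Set $\nu=0$.

(S.1) Solve (1) with $(y,\eta)=(x^\nu,\eta_\nu)$.

(S.2) Set $x^{\nu+1}=x^\nu+\gamma^\nu d(x^\nu,\eta_\nu)$.

(S.3) Increase $\nu$ by one and return to (S.1).

---

For $\eta_0=0$ this is the algorithm of [1], without its stopping test. Fix $\bar\gamma\in(0,1]$ with $\bar\gamma L<2c$. We require

$$
\sum_\nu\gamma^\nu=\infty,\qquad\gamma^\nu\le\bar\gamma\ \text{ for all large }\nu.\tag{2}
$$

This covers both step-size rules of [1].

**Theorem 2.** *Let Assumptions 1–3 and (2) hold, and let $\mathcal X$ be bounded if $\eta_0>0$.*

*(a) For every $x^0\in\mathcal X_{\eta_0}$, the iterates are bounded, $x^\nu\in\mathcal X_{\eta_\nu}\subseteq\mathcal X$, and every regular limit point is stationary for $\mathcal P$. If $\eta_0=0$ and no iterate is stationary, no regular limit point is a local maximum of $U$ on $\mathcal X$.*

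*Suppose that Assumption T also holds. Then, for almost every $(a,b)\in\mathbb R^n\times\mathbb R^m_{++}$, there are $N\ge2$ and $\kappa>0$ such that (b) and (c) hold whenever*

$$
\eta_\nu>0\ \ \forall\nu,\qquad\eta_\nu-\eta_{\nu+1}=O(\gamma^\nu\eta_\nu^N).\tag{3}
$$

*(b) For every $x^0\in\mathcal X_{\eta_0}$, the iterates converge to some $\bar x\in\mathcal X$, and $\|x^\nu-\bar x\|=O(\eta_\nu^\kappa)$. For large $\nu$, the subproblem in (S.1) has a unique multiplier $\lambda^\nu$, and*

$$
\nabla_x\mathcal L(x^\nu,\lambda^\nu)\to0,\qquad\sum_j\lambda_j^\nu|g_j(x^\nu)|\to0.\tag{4}
$$

*Moreover, $\|x^\nu-z(\eta_\nu)\|=o(\eta_\nu)$ for a $C^1$ curve $z(\eta)$ of nondegenerate stationary points of $\mathcal P_\eta$, with $z(\eta)\to\bar x$ as $\eta\downarrow0$.*

*(c) Run the algorithm with step-sizes $\tau\gamma^\nu$ and the same $\eta_\nu$. For every $\tau\in(0,1)$ outside a countable set, and almost every $x^0\in\mathcal X^<_{\eta_0}$, the points $z(\eta)$ are strict local minimizers of $\mathcal P_\eta$. In addition, for all large $\nu$,*

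$$
\nabla^2_{xx}\mathcal L(x^\nu,\lambda^\nu)\succ0\ \text{ on }\ T_{I^\nu}(x^\nu),\qquad I^\nu\triangleq\{j:\lambda_j^\nu>0\}.\tag{5}
$$

*Proof.* See Appendix B. ∎

Without a constraint qualification, even a global minimizer need not be stationary. Under the MFCQ alone, it need not satisfy the usual second-order condition with a single multiplier [22]. This is why (4) and (5) are stated along the sequence; (4) is the complementary approximate KKT condition of [21]. Exact conditions at $\bar x$ follow under weak hypotheses.

Let $J=\{j:g_j(\bar x)=0\}$. With $B$ ranging over symmetric matrices, define

$$
\mathcal C_1(x)=\Big\{\sum_{j\in J}\mu_j\nabla g_j(x):\ \mu\ge0\Big\},
$$

$$
\mathcal C_2(x)=\Big\{\Big(\sum_{j\in J}\mu_j\nabla g_j(x),\,B\Big):\ \mu\ge0,\ \ B\preceq\sum_{j\in J}\mu_j\nabla^2g_j(x)\text{ on }T_J(x)\Big\}.
$$

Let $\operatorname{rk}(x)$ be the rank of $\{\nabla g_j(x)\}_{j\in J}$.

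**Corollary 3.**

*(i) In Theorem 2(b), $\bar x$ is stationary if $\mathcal C_1$ is outer semicontinuous at $\bar x$.*

*(ii) In Theorem 2(c), if $\mathcal C_2$ is outer semicontinuous at $\bar x$, then $\bar x$ is stationary with a multiplier $\bar\lambda$ such that $\nabla^2_{xx}\mathcal L(\bar x,\bar\lambda)\succeq0$ on $T_J(\bar x)$.*

*(iii) In Theorem 2(c), if $\bar x$ is regular, the conclusion of (ii) holds on a subspace of $T_J(\bar x)$ of codimension at most $\limsup_{x\to\bar x}\operatorname{rk}(x)-\operatorname{rk}(\bar x)$.*

*Proof.* See Appendix C. ∎

The hypothesis of (i) is the cone-continuity property of [12], which is weaker than the MFCQ. The hypothesis of (ii) comes from [11]. It holds under the constant rank constraint qualification, and also under the MFCQ when $\operatorname{rk}$ is constant near $\bar x$.

### A. Discussions on Algorithm 1

*1) On the choice of $\eta_\nu$.* The exponent $N$ need not be known. Put $\Gamma_\nu=\sum_{k<\nu}\gamma^k$. The rule

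$$\eta_\nu=\eta_0/\log(e+\Gamma_\nu)$$

gives $\eta_\nu-\eta_{\nu+1}\le\eta_0\gamma^\nu/(e+\Gamma_\nu)$, so it satisfies (3) for every $N$. The resulting bound in (b) is only logarithmic. The rule $\eta_\nu=\eta_0(1+\Gamma_\nu)^{-\alpha}$ satisfies (3) when $0<\alpha\le1/(N-1)$, and gives the rate $O(\Gamma_\nu^{-\alpha\kappa})$. Every strictly feasible point belongs to $\mathcal X^<_{\eta_0}$ for small $\eta_0$.

*2) On the need for a perturbation.* Statement (b) fails for the algorithm of [1], even when its iterates are strictly feasible.

*Example #1: A linear program with a redundant constraint.* Let $\mathcal K=[0,1]\times[-1,1]$, $U(x)=x_1+x_2$ and $g_1(x)=-x_1^3$. Let $g_2,\dots,g_5$ be the affine inequalities describing $\mathcal K$, kept unchanged in the subproblems. Use the standard approximations

$$
\tilde U(x;y)=U(x)+\tfrac12\|x-y\|^2,\qquad\tilde g_1(x;y)=-y_1^3-3y_1^2(x_1-y_1)+3\|x-y\|^2.
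$$

Assumptions 1–3 and T hold. For $\eta=0$, the first constraint confines $x-y$ to the disc with center $(y_1^2/2,0)$ and squared radius $y_1^3/3+y_1^4/4$. If $y_1>0$ is small and $|y_2|\le1/2$, the other constraints are inactive. Then $d=d(y,0)$ is the projection of $(-1,-1)$ onto this disc, so

$$d=-\frac{y_1^{3/2}}{\sqrt6}\big((1,1)+o(1)\big)\qquad\text{as }y_1\downarrow0.$$

Hence there is $\varepsilon\in(0,1/8]$ such that $-y_1<d_1\le-y_1^{3/2}/3$ and $|d_2|\le2|d_1|$ whenever $0<y_1<\varepsilon$.

Start anywhere in $(0,\varepsilon)\times(-1/4,1/4)$, with any step-sizes satisfying (2). By induction, $x_1^\nu$ decreases and $|x_2^\nu-x_2^0|\le2(x_1^0-x_1^\nu)\le1/4$. Since $\sum\gamma^\nu=\infty$, we have $x_1^\nu\to0$. The limit $(0,\bar x_2)$ has $|\bar x_2|\le1/2$ and is not stationary. It cannot satisfy (4) either, because the gradients of all constraints active there have zero second component everywhere.

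In contrast, for small $\eta>0$ the only stationary point of $\mathcal P_\eta$ is the lower left corner of the box $\mathcal X_\eta$. By Theorem 2(b), the perturbed algorithm converges to the solution $(0,-1)$.

*3) On the second-order statement.* Statement (c) also excludes some points that pass the second-order test. If no constraint is active at $\bar x$, then (5) reads $\nabla^2U(x^\nu)\succ0$. This rules out the origin for $x_1^2-x_2^4$ and for $x_1^3-3x_1x_2^2$. It does not imply local minimality of $\bar x$: for $U(x)=x^3$ and $a<0$, the local minimizers $\sqrt{\eta|a|/3}$ tend to $0$.

### B. Related works

– *Convergence of the iterates.* The closest result is that of Bolte and Pauwels [3, Th. 2.1]: for semialgebraic $C^2$ data satisfying the MFCQ, the moving balls method converges to a KKT point. Line searches are treated in [4]; see also the recent framework [6]. Liu and Pan [5] weaken the MFCQ to a partial bounded multiplier property. They allow nonsmooth data and inexact subproblems, which we do not. These works reach first-order conclusions, and [3]–[5] keep the multipliers bounded by hypothesis.

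– *Second-order guarantees.* Davis and Drusvyatskiy [9] extend the saddle avoidance of [8] to proximal methods, at saddles lying on an active manifold. They observe that a fixed generic linear perturbation provides this structure for weakly convex semialgebraic problems. The limit then solves the perturbed problem, whereas our perturbation vanishes. Projected gradient can be attracted to boundary saddles [18]. Noise is used to escape saddles in successive convex approximation in [19], and strict complementarity is dispensed with for a class of sparse problems in [20]. The nonautonomous theorem of Muşat and Boumal [10] requires a common fixed point and a common invariant splitting. Our iteration maps have neither.

– *Borrowed ideas.* Vanishing constraint margins appear in the level-constrained methods of Boob, Deng and Lan [7]. Generic nondegeneracy under perturbations $(a,b)$ is due to Spingarn and Rockafellar [15]. Its use along a ray follows Bolte, Hochart and Pauwels [16], who treat the MFCQ. Following a path of minimizers through a slow parametrization goes back, for convex problems, to Attouch and Cominetti [17]. Generic step-sizes are used to pull back null sets in [10], and invariant quadratic cones are classical in hyperbolic dynamics. The proof of (a) is also of a classical kind. The new steps are Lemmas 9 and 10, which show that the iterates follow one curve, and almost never a curve of saddles, although the conditioning may degenerate as $\eta\downarrow0$.

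## IV. Distributed implementation

Suppose, as in [1, Sec. IV], that $\mathcal K$ is a Cartesian product and that $\tilde U$ and the $\tilde g_j$ are sums of block functions. The perturbation adds $\eta_\nu a_i^Tx_i$ to the objective of block $i$ and a constant to each constraint. Subproblem (1) therefore keeps the separable form used by the primal and dual decompositions of [1]. Since $\eta_\nu$ and $\gamma^\nu$ are fixed in advance, updating them needs no communication.

The dual decomposition requires Slater's condition, which [1] derives from the MFCQ. Here, if $x^0\in\mathcal X^<_{\eta_0}$ and all step-sizes are smaller than one, $x^\nu$ is itself a Slater point of its subproblem (Lemma 4).

## V. Conclusions

A slowly vanishing perturbation removes the constraint qualification from the convergence theory of NOVA on tame problems. It also strengthens the conclusion from stationary limit points to a convergent sequence with a second-order guarantee. We have no explicit bound on the exponent $N$. Whether an adaptive rule for $\eta_\nu$ can keep both guarantees with faster convergence is left open.

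## Appendix

### A. Intermediate results

Assumptions 1–3 are in force throughout. Let $C_a=\max_{x\in\mathcal X}|a^Tx|$ if $\mathcal X$ is bounded, and $C_a=0$ otherwise. Put

$$
U_\eta(x)=U(x)+\eta(a^Tx+C_a),\qquad W_\nu=U_{\eta_\nu}(x^\nu),\qquad d^\nu=d(x^\nu,\eta_\nu),
$$

and $\zeta=c-\bar\gamma L/2>0$. The first lemma adapts the descent estimate of [1].

**Lemma 4.** *Under the hypotheses of Theorem 2(a), $x^\nu\in\mathcal X_{\eta_\nu}$ for all $\nu$, the iterates are bounded, $W_\nu$ converges, and*

$$
\zeta\gamma^\nu\|d^\nu\|^2\le W_\nu-W_{\nu+1}\quad\text{for large }\nu.\tag{6}
$$

*If $y\in\mathcal X^<_\eta$ and $0<\gamma<1$, then $y+\gamma d(y,\eta)\in\mathcal X^<_\eta$.*

*Proof.* Let $y\in\mathcal X_\eta$. By C2, $y$ is feasible for (1). Put $d=d(y,\eta)$. For $\gamma\in(0,1]$, C1–C3 give

$$g_j(y+\gamma d)+\eta b_j\le(1-\gamma)\big(g_j(y)+\eta b_j\big).$$

Since $\eta_\nu$ is nonincreasing, both feasibility claims follow.

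Optimality in (1) gives $(\nabla\tilde U(y+d;y)+\eta a)^Td\le0$. By B1 and B2, $\nabla U_\eta(y)^Td\le-c\|d\|^2$. By A3, for $\gamma\le\bar\gamma$,

$$U_\eta(y+\gamma d)\le U_\eta(y)-\zeta\gamma\|d\|^2.$$

Also $U_{\eta_{\nu+1}}\le U_{\eta_\nu}$ on $\mathcal X$, which proves (6). The iterates are bounded by hypothesis if $\eta_0>0$, and by (6) and A4 if $\eta_0=0$. Hence $W_\nu$ converges. ∎

**Lemma 5.** *Let $t_k\ge0$, $t_k\to\eta$, $y^k\in\mathcal X_{t_k}$, $y^k\to y$ and $d(y^k,t_k)\to0$. If $y$ is regular for $\mathcal P_\eta$, it is stationary for $\mathcal P_\eta$.*

*Proof.* Suppose that $y$ is not stationary. Then there is $u\in\mathcal K$ with $\nabla U_\eta(y)^T(u-y)<0$ and $\nabla g_j(y)^T(u-y)<0$ for all active $j$. Otherwise, convex separation would give a nonzero $(\mu_0,\mu)\ge0$, with $\mu$ supported on the active set, such that

$$0\in\mu_0\nabla U_\eta(y)+\sum_j\mu_j\nabla g_j(y)+N_{\mathcal K}(y).$$

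Regularity would force $\mu_0>0$, making $y$ stationary.

By C2 and C5, after moving $u$ toward $y$ we have $\tilde g_j(u;y)+\eta b_j<0$ for all $j$. By C4, $u$ is feasible for (1) at $(y^k,t_k)$ for large $k$. Writing $\hat x^k=\hat x(y^k,t_k)$, we get

$$\big(\nabla\tilde U(\hat x^k;y^k)+t_ka\big)^T(u-\hat x^k)\ge0.$$

Since $\hat x^k\to y$, B2 and B3 yield $\nabla U_\eta(y)^T(u-y)\ge0$, a contradiction. ∎

In the rest of this subsection, Assumption T holds. The set $\mathcal X_0^<$ is then open, and it contains $\mathcal X_\eta$ for $\eta>0$. Thus $N_{\mathcal K}$ plays no role in $\mathcal P_\eta$ or in (1).

**Lemma 6.** *For almost every $(a,b)$, the following hold for all small $\eta>0$. Every point of $\mathcal X_\eta$ is regular for $\mathcal P_\eta$. The set of stationary points is*

$$Z(\eta)=\{z_1(\eta),\dots,z_q(\eta)\},\qquad q\ge1,$$

*where the $z_i$ are definable $C^1$ curves of distinct nondegenerate points. The active set of $z_i(\eta)$, and whether it is a saddle, do not depend on $\eta$. With $V_i(\eta)=U_\eta(z_i(\eta))$, the sign of each $V_i(\eta)-V_{i'}(\eta)$ does not depend on $\eta$.*

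*Proof.* For $I\subseteq\{1,\dots,m\}$, define on $\mathcal X_0^<\times\mathbb R^I$ the $C^1$ map

$$\Phi_I(x,\lambda)=-\Big(\nabla U(x)+\sum_{j\in I}\lambda_j\nabla g_j(x),\ g_I(x)\Big).$$

Call $(\alpha,\beta)\in\mathbb R^n\times\mathbb R^m$ *bad* if, for some $I$, one of the following holds:

- $-\beta_I$ is a critical value of $g_I$ on $\mathcal X_0^<$;
- $(\alpha,\beta_I)$ is a critical value of $\Phi_I$;
- $(\alpha,\beta_I)\in\Phi_I(\{\lambda_j=0\})$ for some $j\in I$.

The bad set is definable. It is null by F4, and because a $C^1$ map between spaces of equal dimension sends null sets to null sets. By Fubini's theorem, for almost every $(a,b)$ the set of $\eta>0$ for which $(\eta a,\eta b)$ is bad is null. By F3 it is finite.

For any other $\eta>0$, the active gradients are linearly independent throughout $\mathcal X_\eta$. A stationary point with active set $I$, together with its multiplier, solves $\Phi_I=(\eta a,\eta b_I)$. Its multipliers on $I$ are positive and $D\Phi_I$ is nonsingular there, so the point is nondegenerate.

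The solutions of each such equation are isolated, so $Z(\eta)$ is finite by F3. For small $\eta$, it contains a global minimizer of $\mathcal P_\eta$. The remaining claims follow from F2 and F3. ∎

We now fix such a pair $(a,b)$, and write $\lambda_i(\eta)$ for the multiplier vector of $z_i(\eta)$. The next lemma describes one step near a stationary point.

**Lemma 7.** *Fix a small $\eta>0$ and $z=z_i(\eta)$, with active set $I$. There are $r,\Lambda>0$ and a symmetric matrix $Q$ such that the closed ball $\mathbb B(z,r)$ lies in $\mathcal X_0^<$, and the following hold for $y,y'$ in this ball.*

*(i) Subproblem (1) is feasible and has a unique multiplier $\lambda(y,\eta)$, whose support is $I$. The map $y\mapsto(d(y,\eta),\lambda(y,\eta))$ is $\Lambda$-Lipschitz and equals $(0,\lambda_i(\eta))$ at $z$. Also $\|y-z\|\le\Lambda\|d(y,\eta)\|$.*

*(ii) If $0<\gamma\le\bar\gamma$, $w=y'-y$ and $w^+=w+\gamma\big(d(y',\eta)-d(y,\eta)\big)$, then*

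$$(w^+)^TQw^+\le w^TQw-\gamma\|w\|^2.\tag{7}$$

*(iii) If $z$ is a saddle, $Q$ has a negative eigenvalue. Otherwise, $\nabla^2_{xx}\mathcal L(y,\lambda(y,\eta))\succ0$ on $T_I(y)$.*

*Proof.* Put $\bar\lambda=\lambda_i(\eta)$. Consider the system

$$
\begin{aligned}
\nabla\tilde U(y+d;y)+\eta a+\sum_{j\in I}\lambda_j\nabla\tilde g_j(y+d;y)&=0,\\
\tilde g_j(y+d;y)+\eta b_j&=0,\qquad j\in I.
\end{aligned}\tag{8}
$$

At $y=z$, it is solved by $(d,\lambda_I)=(0,\bar\lambda_I)$. Let $A$ have rows $\nabla g_j(z)^T$, $j\in I$, and put

$$
M=\nabla^2_{xx}\tilde U(z;z)+\sum_{j\in I}\bar\lambda_j\nabla^2_{xx}\tilde g_j(z;z),\qquad H=\nabla^2_{xx}\mathcal L(z,\bar\lambda).
$$

Since $M\succ0$ and $A$ has full row rank, the Jacobian $\begin{pmatrix}M&A^T\\A&0\end{pmatrix}$ of (8) in $(d,\lambda_I)$ is nonsingular. The implicit function theorem gives a $C^1$ solution for $y$ near $z$. Along it, $\lambda_I>0$, the active gradients remain independent, and the other constraints remain inactive. By convexity, it gives the solution and the unique multiplier of (1).

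*The spectrum of the linearization.* Let $D$ be the derivative of $d(\cdot,\eta)$ at $z$. At $d=0$, B2, C2 and C5 reduce the left sides of (8) to $\nabla_x\mathcal L(y,\lambda)+\eta a$ and $g_j(y)+\eta b_j$. Differentiating (8) therefore gives, for every $w$,

$$MDw+Hw\in\operatorname{range}A^T,\qquad ADw=-Aw.$$

Thus $T=\ker A$ is invariant under $D$, and $D$ acts as $-\mathrm{Id}$ on $\mathbb R^n/T$. On $T$, it equals $-M_T^{-1}H_T$, where $M_T,H_T$ are the restrictions of the two quadratic forms. The eigenvalues of $D$ are therefore real and nonzero. One of them is positive exactly when $z$ is a saddle.

By C2 and C3, $z$ minimizes $\tilde g_j(\cdot;z)-g_j$, so $\nabla^2g_j(z)\preceq\nabla^2_{xx}\tilde g_j(z;z)$. The latter matrix is positive semidefinite. Together with $\bar\gamma L<2c$ and $\bar\gamma\le1$, this gives $\bar\gamma H\prec2M$. Hence all negative eigenvalues of $D$ lie in $(-2/\bar\gamma,0)$.

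*Construction of $Q$.* Split $\mathbb R^n=E_s\oplus E_u$ into the generalized eigenspaces of the negative and the positive eigenvalues of $D$. Define positive definite quadratic forms by

$$
p_s(w)=\bar\gamma\sum_{k\ge0}\|(\mathrm{Id}+\bar\gamma D)^kw\|^2\ \text{ on }E_s,\qquad
p_u(w)=\int_0^\infty\|e^{-tD}w\|^2\,dt\ \text{ on }E_u.
$$

We have $p_s(w+\bar\gamma Dw)=p_s(w)-\bar\gamma\|w\|^2$. The derivative of $p_u$ at $w$ in the direction $Dw$ is $\|w\|^2$. By convexity, for $0<\gamma\le\bar\gamma$,

$$
p_s(w+\gamma Dw)\le p_s(w)-\gamma\|w\|^2,\qquad p_u(w+\gamma Dw)\ge p_u(w)+\gamma\|w\|^2
$$

on the respective subspaces. For $w=w_s+w_u$, set $w^TQw=4p_s(w_s)-4p_u(w_u)$. Then

$$(w+\gamma Dw)^TQ(w+\gamma Dw)\le w^TQw-2\gamma\|w\|^2.$$

Since $d(\cdot,\eta)$ is $C^1$, we have $w^+=w+\gamma Dw+\gamma\,o(\|w\|)$ uniformly as $r\downarrow0$. This proves (7) for small $r$.

The last inequality in (i) follows from the invertibility of $D$. If $z$ is a saddle, then $E_u\ne\{0\}$, so $Q$ has a negative eigenvalue. Otherwise, (iii) follows by continuity, because the gradients indexed by $I$ remain independent near $z$. ∎

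Tameness now bounds all these constants by one power of $\eta$.

**Lemma 8.** *The objects in Lemma 7 can be chosen as definable $C^1$ functions $r_i,\Lambda_i,Q_i$ of small $\eta>0$. There is an integer $s\ge1$ such that, for all small $\eta$ and all $i$,*

$$
\begin{gathered}
\Lambda_i,\ \|Q_i\|,\ \|Q_i'\|,\ \|z_i'\|,\ \|\lambda_i\|\le\eta^{-s},\\
r_i\ge\eta^s,\qquad\|z_i-z_{i'}\|\ge\eta^s\quad(i'\ne i),
\end{gathered}\tag{9}
$$

$$
\|d(y,\eta)\|\ge\eta^s\operatorname{dist}(y,Z(\eta))\qquad\forall y\in\mathcal X_\eta.\tag{10}
$$

*Proof.* The feasible set of (1) lies in $\mathcal X$, so its solution and multipliers are definable in $(y,\eta)$. The properties in Lemma 7 are first-order conditions on $(\eta,r,\Lambda,Q)$. Hence F1 and F2 give the selections and (9).

Let $\theta(\eta)$ be the largest $\theta\in[0,1]$ such that $\|d(y,\eta)\|\ge\theta\operatorname{dist}(y,Z(\eta))$ on $\mathcal X_\eta$. Lemma 7(i) gives such a bound, with a positive constant, near $Z(\eta)$. Away from $Z(\eta)$, Lemma 5 and compactness bound $\|d(\cdot,\eta)\|$ away from zero. So $\theta(\eta)$ is positive. It is also definable, and F2 gives (10) after enlarging $s$. ∎

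Set $N=15s$ and $\Delta_\nu=\eta_\nu-\eta_{\nu+1}$. In the next two lemmas, (2) and (3) hold. The letter $C$ denotes constants independent of the iteration indices.

**Lemma 9.** *For every $x^0\in\mathcal X_{\eta_0}$, there is an index $i$ such that*

$$\|x^\nu-z_i(\eta_\nu)\|=O(\eta_\nu^{3s/2}).\tag{11}$$

*Proof.* All iteration indices below are large. Put

$$\rho_\nu=\operatorname{dist}(x^\nu,Z(\eta_\nu)),\qquad h_\nu=\|x^{\nu+1}-x^\nu\|.$$

Call $\nu$ *close* if $\rho_\nu\le\eta_\nu^{4s}$. By (9), a close index has a unique nearest curve, which we call its *label*.

*Step 1: there are infinitely many close indices.* If $\nu$ is not close, (10) gives $\|d^\nu\|\ge\eta_\nu^{5s}$. By (3) and (6),

$$
\Delta_\nu\le C\gamma^\nu\eta_\nu^{15s}\le C\eta_\nu^{5s}(W_\nu-W_{\nu+1}).\tag{12}
$$

Thus $\Delta_\nu/\eta_\nu$ is summable over the indices that are not close. On the other hand, the factors of

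$$\prod_\nu(1-\Delta_\nu/\eta_\nu)=\lim_\nu\eta_\nu/\eta_0=0$$

are all positive, so $\sum_\nu\Delta_\nu/\eta_\nu=\infty$. This proves the claim.

*Step 2: estimates between consecutive close indices.* Let $k<l$ be consecutive close indices, with labels $i$ and $i'$, and write $\eta=\eta_k$. Apply (3) at $k$ and (12) at the indices between $k$ and $l$. This gives

$$\eta-\eta_l\le C\eta^{5s}.\tag{13}$$

In particular, $\eta/2\le\eta_\nu\le\eta$ for $k\le\nu\le l$. By (9), every curve moves by at most $C\eta^{4s}$ over $[\eta_l,\eta]$. Since $U_\eta(x)$ is Lipschitz in $(x,\eta)$ on $\mathcal X\times[0,\eta_0]$,

$$W_k-W_l=V_i(\eta)-V_{i'}(\eta)+O(\eta^{4s}).\tag{14}$$

For $k\le\nu<l$, (6) and (10) give

$$
h_\nu^2\le C(W_\nu-W_{\nu+1}),\qquad h_\nu\rho_\nu\le C\eta^{-s}(W_\nu-W_{\nu+1}).
$$

By (9), $\rho_{\nu+1}\le\rho_\nu+h_\nu+C\eta^{-s}\Delta_\nu$, and the three terms on the right are bounded. Squaring yields

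$$
\rho_{\nu+1}^2\le\rho_\nu^2+C\eta^{-s}\big(W_\nu-W_{\nu+1}+\Delta_\nu\big).\tag{15}
$$

*Step 3: the label can change only to a curve of lower value.* Suppose that $V_{i'}(\eta)\ge V_i(\eta)$. Then (14) gives $W_k-W_l\le C\eta^{4s}$. Summing (15) and using (13), we obtain

$$\rho_\nu\le C\eta^{3s/2}\quad(k\le\nu\le l),\qquad h_\nu\le C\eta^{2s}\quad(k\le\nu<l).$$

Each of $x^k,\dots,x^l$ is therefore within $C\eta^{3s/2}$ of $Z(\eta)$. The points of $Z(\eta)$ are at least $\eta^s$ apart, while the steps have length $o(\eta^s)$. So all these iterates are near the same point $z_i(\eta)$. Consequently $i'=i$, and

$$\|x^\nu-z_i(\eta_\nu)\|\le C\eta_\nu^{3s/2}\qquad(k\le\nu\le l).\tag{16}$$

It follows that a change of label forces $V_{i'}(\eta)<V_i(\eta)$. The order of the finitely many values is fixed by Lemma 6, so the label changes only finitely often. From then on $i'=i$, the hypothesis of Step 3 holds, and (16) proves (11). ∎

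The last two lemmas show that curves of saddles are almost never followed.

**Lemma 10.** *Let $z_i$ be a curve of saddles. Let $S_{i,k}$ be the set of $y\in\mathcal X_{\eta_k}$ such that the algorithm, started from $x^k=y$ at iteration $k$, satisfies $\|x^\nu-z_i(\eta_\nu)\|\le\eta_\nu^s$ for all $\nu\ge k$. Then $S_{i,k}$ is null for all large $k$.*

*Proof.* Let $w^\nu$ be the difference of two such trajectories, and put $p_\nu=(w^\nu)^TQ_i(\eta_\nu)w^\nu$. By (9), Lemma 7 applies at every $\nu\ge k$. Using (3) and (9),

$$
\|w^{\nu+1}\|\le2\eta_\nu^{-s}\|w^\nu\|,\qquad\|Q_i(\eta_{\nu+1})-Q_i(\eta_\nu)\|\le C\gamma^\nu\eta_\nu^{14s}.
$$

Together with (7), these give

$$p_{\nu+1}\le p_\nu-\gamma^\nu\big(1-C\eta_\nu^{12s}\big)\|w^\nu\|^2.$$

Here $C$ does not depend on the trajectories. So, for all large $k$, the sequence $(p_\nu)_{\nu\ge k}$ is nonincreasing. Also $|p_\nu|\le\eta_\nu^{-s}(2\eta_\nu^s)^2\to0$. Hence $p_k\ge0$.

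Let $v$ be a unit eigenvector of $Q_i(\eta_k)$ with eigenvalue $-\theta<0$. Write the difference of any two points of $S_{i,k}$ as $tv+u$, with $u\perp v$. The inequality $p_k\ge0$ gives $\theta t^2\le\|Q_i(\eta_k)\|\,\|u\|^2$. Thus $S_{i,k}$ is the graph of a Lipschitz function over a subset of $v^\perp$, and it is null. ∎

**Lemma 11.** *For each $\eta>0$, there is a countable set $\mathcal E(\eta)$ with the following property. If $\gamma\in(0,1)\setminus\mathcal E(\eta)$, then null sets have null preimages under the map $y\mapsto y+\gamma d(y,\eta)$ on $\mathcal X^<_\eta$.*

*Proof.* Every $y\in\mathcal X^<_\eta$ is a Slater point of its own subproblem, so (1) has a multiplier. By Carathéodory's theorem for cones, we can choose one whose support $I$ indexes linearly independent gradients $\nabla\tilde g_j(\hat x(y,\eta);y)$. This gives a solution of (8) at which the Jacobian in $(d,\lambda_I)$ is nonsingular.

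For each $I$, the implicit function theorem and the Lindelöf property cover all such solutions by countably many $C^1$ graphs over open sets of $y$. Hence there are countably many $C^1$ maps $\phi_l:O_l\to\mathbb R^n$, with $O_l$ open, such that each $y\in\mathcal X^<_\eta$ satisfies $d(y,\eta)=\phi_l(y)$ for some $l$.

For fixed $l$, consider the sets

$$\{y\in O_l:\ \det(\mathrm{Id}+\gamma D\phi_l(y))=0\},\qquad\gamma\in(0,1).$$

Each $y$ belongs to at most $n$ of them, since the determinant is a nonzero polynomial in $\gamma$ of degree at most $n$. Their measures inside any ball therefore have a finite sum, so only countably many have positive measure. Let $\mathcal E(\eta)$ collect the corresponding values of $\gamma$ over all $l$.

For any other $\gamma$, each map $\mathrm{Id}+\gamma\phi_l$ is a local diffeomorphism outside a null set. It therefore pulls null sets back to null sets. Taking the union over $l$ proves the lemma. ∎

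### B. Proof of Theorem 2

**Proof of statement (a).** Feasibility and boundedness follow from Lemma 4. Suppose that a regular limit point $\bar x$ is not stationary. By Lemma 5, there is $\varepsilon>0$ such that $\|d^\nu\|\ge\varepsilon$ whenever $\nu$ is large and $\|x^\nu-\bar x\|\le2\varepsilon$. For those indices, (6) gives

$$\|x^{\nu+1}-x^\nu\|\le\frac{W_\nu-W_{\nu+1}}{\zeta\varepsilon}.$$

Choose a large $k$ with $\|x^k-\bar x\|\le\varepsilon$ and $W_k-\lim_\nu W_\nu\le\zeta\varepsilon^2$. By induction, all later iterates stay within $2\varepsilon$ of $\bar x$. Then (6) implies $\sum_\nu\gamma^\nu<\infty$, contradicting (2).

Now let $\eta_0=0$, and suppose that a regular limit point $\bar x$ is a local maximum. The values $U(x^\nu)$ are eventually nonincreasing and tend to $U(\bar x)$, so they eventually equal $U(\bar x)$. By (6), $d^\nu=0$ for large $\nu$. Thus some iterate equals $\bar x$, which is stationary.

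**Proof of statement (b).** Take $(a,b)$ as in Lemma 6, and $N=15s$. Let $z=z_i$ be the curve given by Lemma 9. It is bounded and definable. By F2, it has a limit $\bar x\in\mathcal X$, and $\|z(\eta)-\bar x\|=O(\eta^\kappa)$. One $\kappa\in(0,1]$ serves for all the curves. Together with (11), this proves convergence, the rate, and the last assertion of (b).

For large $\nu$, (9) and (11) place $x^\nu$ in the ball of Lemma 7. So $\lambda^\nu$ is unique, and

$$
\|\lambda^\nu-\lambda_i(\eta_\nu)\|=O(\eta_\nu^{s/2}),\qquad\|\lambda_i(\eta_\nu)\|\,\|x^\nu-z(\eta_\nu)\|=O(\eta_\nu^{s/2}).
$$

The functions $\nabla U,g_j,\nabla g_j$ are Lipschitz near $\bar x$. Stationarity of $z(\eta_\nu)$ therefore gives

$$
\nabla_x\mathcal L(x^\nu,\lambda^\nu)=-\eta_\nu a+o(1),\qquad\sum_j\lambda^\nu_j|g_j(x^\nu)|=\eta_\nu b^T\lambda_i(\eta_\nu)+o(1).
$$

It remains to show that $\eta\,b^T\lambda_i(\eta)\to0$. Differentiating the active constraints gives $\nabla g_j(z)^Tz'=-b_j$. Hence, by stationarity,

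$$V_i'(\eta)=a^Tz(\eta)+C_a+b^T\lambda_i(\eta).$$

By F2, $\eta\,b^T\lambda_i(\eta)$ has a limit in $[0,\infty]$. If the limit were positive, integration would make $V_i$ unbounded near $0$. This is impossible because $\mathcal X$ is compact, and (4) follows.

**Proof of statement (c).** For each $\tau\in(0,1)$, the step-sizes $\tau\gamma^\nu$ satisfy (2) and (3). Discard the countably many $\tau$ such that $\tau\gamma^\nu\in\mathcal E(\eta_\nu)$ for some $\nu$. By Lemma 4, iteration $\nu$ maps $\mathcal X^<_{\eta_\nu}$ into $\mathcal X^<_{\eta_{\nu+1}}$. By Lemma 11, each map $x^0\mapsto x^k$ on $\mathcal X^<_{\eta_0}$ then pulls null sets back to null sets.

If the curve $z_i$ of Lemma 9 consists of saddles, (11) implies that $x^k\in S_{i,k}$ for all large $k$. By Lemma 10, this confines $x^0$ to a countable union of null sets. For every other $x^0$, the curve consists of strict local minimizers, and (5) follows from Lemma 7(i) and (iii). ∎

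### C. Proof of Corollary 3

Write $z=z(\eta)$, with multiplier $\lambda(\eta)$ and active set $I$. For $j\in I$, we have $g_j(z)=-\eta b_j\to0$. Hence $I\subseteq J$ and $T_J(z)\subseteq T_I(z)$.

Stationarity of $z$ gives $-\nabla U(z)-\eta a\in\mathcal C_1(z)$. In the setting of Theorem 2(c), we also have

$$\big(-\nabla U(z)-\eta a,\ -\nabla^2U(z)\big)\in\mathcal C_2(z).$$

Letting $\eta\downarrow0$ proves (i) and (ii).

If $\bar x$ is regular, then $\lambda(\eta)$ is bounded as $\eta\downarrow0$. Otherwise, dividing the stationarity equation by $\|\lambda(\eta)\|$ and passing to a limit would contradict regularity. Choose a sequence $\eta\downarrow0$ along which $\lambda(\eta)\to\bar\lambda$, and along which the spaces $T_J(z)$ have constant dimension and converge to a subspace $S$. Then $\bar\lambda$ is a multiplier at $\bar x$, $S\subseteq T_J(\bar x)$, and

$$\dim S\ge n-\limsup_{x\to\bar x}\operatorname{rk}(x).$$

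By continuity, $\nabla^2_{xx}\mathcal L(\bar x,\bar\lambda)\succeq0$ on $S$. This proves (iii). ∎
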